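# Consistent validation of arbitrary PCA algorithms for high dimensional correlated samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a spiked Gaussian model in which the population size $N$ and the sample size are proportional and the samples have an unknown correlation matrix. We show that the population variance captured by any algorithm that takes the sample covariance matrix as input can be estimated from the same data. The sample covariance matrix is subjected to $o(\sqrt N)$ random reflections. They leave its law asymptotically unchanged in total variation, yet their axes can be assembled into a validation matrix that is simultaneously accurate for $\exp(o(\sqrt N))$ algorithms. Any sparse PCA method can thus be tuned as well as by an oracle, with any fixed number of spikes, on either side of the phase transition. The result requires that no spike generate two outlying eigenvalues, which is automatic when the correlation spectrum is connected. We prove that this condition, the exponent $\sqrt N$, and the restriction to functions of the sample covariance matrix are each necessary.

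*Keywords:* random matrix theory, PCA, G-estimation, correlated samples, validation.

## 1. Introduction

When the number $N$ of variables is comparable to the number $n$ of samples, principal component analysis (PCA) is inconsistent, and many methods improve on it by exploiting structure. Examples are diagonal thresholding (Johnstone and Lu, 2009) and the truncated power method (Yuan and Zhang, 2013). Their performance depends strongly on tuning parameters. To choose a parameter or a method, one needs to know how well each output aligns with the unknown population eigenvectors.

Couillet and McKay proposed to estimate this alignment by random matrix theory, in the model $Y=(I_N+\omega uu^*)^{1/2}XT^{1/2}$ with $T$ an unknown correlation between samples. They obtained a consistent estimator, or G-estimator, for PCA restricted to a deterministic set of rows, and used it to select among finitely many unions of blocks. They identified three obstacles to going further. Rows selected from the data destroy the independence on which their formulas rest. Several spikes interfere with each other after selection. Finally, the number $K$ of blocks must remain fixed in the theory, although they advise $K<\sqrt N$ in practice.

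Other G-estimators, such as those of Ledoit and Péché (2011), Nadakuditi (2014) and Burda and Jarosz (2021), are likewise tied to estimators that can be analyzed explicitly. General validation tools have different requirements. Cross-validation and its variants (Owen and Perry, 2009) rely on independent samples. Stein's risk estimate (Stein, 1981) and noise-splitting methods (Oliveira et al., 2021; Leiner et al., 2023) use the noise covariance, which here has of order $n^2$ unknown parameters. Dharamshi et al. (2024) proved that a single Gaussian vector with unrestricted unknown covariance cannot be split into independent pieces.

We give a G-estimator that requires no analysis of the algorithm. From $S=YY^*/n$ we construct, in polynomial time, a pair $(\tilde S,\hat\Sigma)$. The matrix $\tilde S$ has the law of $S$ up to $o(1)$ in total variation, so every algorithm performs asymptotically as well on $\tilde S$ as on $S$. The matrix $\hat\Sigma$ estimates $v^*\Sigma v$, where $\Sigma$ is the population covariance, simultaneously for the outputs $v=v(\tilde S)$ of any $\exp(o(\sqrt N))$ measurable algorithms (Theorem 1). This removes all three obstacles. Theorem 2 shows that the three main restrictions cannot be dropped.

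*Notation.* We write $A^*$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The total variation distance between laws is $d_{\rm TV}$. Constants $C$ do not depend on $N$.

## 2. Model and assumptions

We observe
$$Y=\Sigma^{1/2}XT^{1/2},\qquad \Sigma=I_N+\sum_{l=1}^r\omega_lu_lu_l^*,$$
where $X\in\mathbb R^{N\times n}$ has independent standard Gaussian entries and $U=[u_1,\dots,u_r]$ has orthonormal columns. All parameters are unknown.

**Assumption 1.**

1. $c_N=N/n\to c\in(0,\infty)$, $r$ is fixed, and the $\omega_l$ lie in a fixed compact set $\mathcal W\subset[0,\infty)$.
2. The empirical spectral measure of $T$ converges to a measure $\nu$ with compact support in $(0,\infty)$, and $\max_i\operatorname{dist}(\lambda_i(T),\operatorname{supp}\nu)\to0$.
3. $\int(t-s)^{-2}\nu(dt)=\infty$ for every $s\in\operatorname{supp}\nu$.

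The last condition holds if $\nu$ has finite support. It also holds if $T$ is Toeplitz with a positive Lipschitz symbol, as for autoregressive samples.

An *algorithm* is a Borel map $v$ that sends $S=YY^*/n$ to a unit vector. Its performance is
$$F(v)=v^*(\Sigma-I_N)v=\sum_l\omega_l|u_l^*v|^2,$$
which for $r=1$ is the criterion of Couillet and McKay. Estimated subspaces are covered by summing over a basis.

Put $W=XTX^*/n$, so that $S=\Sigma^{1/2}W\Sigma^{1/2}$. The spectral measures of $W$ and $S$ converge almost surely to a measure $\mu$ whose Stieltjes transform $m$ satisfies (Silverstein and Bai, 1995)
$$z=-\frac1{m(z)}+\int\frac{t\,\nu(dt)}{1+ctm(z)},\qquad \operatorname{Im}z>0.\tag{1}$$
Moreover, almost surely,
$$\max_i\operatorname{dist}(\lambda_i(W),\operatorname{supp}\mu)\to0,\qquad U^*g(W)U\to\Big(\int g\,d\mu\Big)I_r\tag{2}$$
for all continuous $g$, and for $c>1$ the nonzero eigenvalues of $W$ stay away from zero. The eigenvalue statements are due to Bai and Yin (1993) and Bai and Silverstein (1998). The second limit in (2) follows from the rotational invariance of $W$. We call a sequence of realizations with these properties *regular*.

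Define
$$\psi(z)=1+zm(z)=\int\frac{t\,\mu(dt)}{t-z},\qquad \mathcal O(\omega)=\{x\in\mathbb R\setminus\operatorname{supp}\mu:\ 1+\omega\psi(x)=0\}.$$
The set $\mathcal O(\omega)$ consists of the limiting outliers generated by a spike of strength $\omega$.

By passing to subsequences, we assume in all asymptotic arguments that the $\omega_l$ converge. In limiting expressions, $\omega_l$ denotes the limit.

## 3. Results

We first show that random reflections give access to certain vectors $p_l$, which depend on $T$. We then show that $p_l$ acts on functions of $S$ like a spectrally filtered copy of $u_l$. Inverting the filter gives the validation matrix. Propositions 1–3 are proved in Section 6.

### 3.1. What a reflection reveals

Let $\hat\mu_j=N^{-1}\operatorname{tr}S^j$ and $\Gamma_j(S)=(I_N+S^j)/(1+\hat\mu_j)$, so that $\Gamma_0=I_N$. Fix integers $D$ and $k$, and put $L=(D+1)k$ and $S_0=S$. For $s=1,\dots,L$, with $j=s\bmod(D+1)$, draw
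$$w_s\sim\mathcal N(0,\Gamma_j(S_{s-1})),\qquad R_s=I_N-2\frac{w_sw_s^*}{\|w_s\|^2},\qquad S_s=R_sS_{s-1}R_s.\tag{3}$$
Set $\tilde S=S_L$ and, for $0\le j\le D$,
$$V_j=\frac1k\sum_{s\equiv j}\Big(\Gamma_j(S_s)^{-1}w_sw_s^*\Gamma_j(S_s)^{-1}-\Gamma_j(S_s)^{-1}\Big).\tag{4}$$

To describe $V_j$, introduce the unobserved matrix $Z=\Sigma^{1/2}X$, for which $S=ZTZ^*/n$, and its images $Z_s=R_s\cdots R_1Z$. With $\kappa_l=\omega_l/(1+\omega_l)$, define the functions of $Z$
$$H=\frac{ZZ^*}n,\qquad K_l=\Big(1+\frac{\omega_l}{c_N}\Big)I_N-\frac{\kappa_l}{c_N}H,\qquad p_l=K_lu_l,$$
$$\bar V_j(Z)=\sum_l\big(4\gamma_{jl}\,p_lp_l^*-2u_lp_l^*-2p_lu_l^*\big),\qquad \gamma_{jl}=\frac{1+\mathbb E\,u_l^*S^ju_l}{1+\mathbb E\hat\mu_j}.\tag{5}$$

**Proposition 1.** *Let $D$ be fixed and $k=o(\sqrt N)$. Then $d_{\rm TV}(Z_L,Z)\le Ck/\sqrt N$. If $\mathcal A$ is a set of $M$ Borel maps from $\mathbb R^{N\times n}$ to the unit ball, with $\log(2M)\le k$, then*
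$$\max_{j\le D}\ \max_{a,b\in\mathcal A}\big|a(Z_L)^*\big(V_j-\bar V_j(Z_L)\big)b(Z_L)\big|=O_p\Big(\sqrt{\frac{\log(2M)}k}+\frac k{\sqrt N}\Big).$$

The only property of $T$ used here is that its norm is bounded.

### 3.2. Eliminating the unknown correlation

**Proposition 2.** *The following hold along every regular sequence.*

1. *The function $\psi$ is bounded and $|\psi'(x+iy)|\le Cy^{-2/3}$. Hence $\psi$ extends continuously to the real axis, with $|\psi(x+iy)-\psi(x)|\le Cy^{1/3}$.*

2. *The function $m/(1+\omega\psi)$ is the Stieltjes transform of a probability measure $\rho_\omega$, weakly continuous in $\omega$. For $g$ locally bounded on $[0,\infty)$ and continuous on $(0,\infty)$,*
$$u_l^*g(S)u_{l'}\to\delta_{ll'}\int g\,d\rho_{\omega_l}.$$
*Moreover $J_\omega\rho_\omega=\mu$, where*
$$J_\omega(x)=\frac{|1+\omega\psi(x)|^2}{1+\omega}\quad(x>0),\qquad J_\omega(0)=1+\frac\omega c.$$

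3. *Every point of $\mathcal O(\omega)$ is an isolated atom of $\rho_\omega$, and $\rho_\omega\{x\in\operatorname{supp}\mu:1+\omega\psi(x)=0\}=0$. If $\operatorname{supp}\nu$ is connected, then $|\mathcal O(\omega)|\le1$ for all $\omega$.*

4. *Let $(\hat\lambda_i,\hat u_i)$ denote orthonormal eigenpairs of $S$, and suppose $\hat\lambda_i,\hat\lambda_{i'}\to x\notin\operatorname{supp}\mu$ along a subsequence. Then $x\in\mathcal O(\omega_l)$ for some $l$, and $\hat u_i^*u_l\to0$ whenever $x\notin\mathcal O(\omega_l)$. Also*
$$\hat u_i^*(\Sigma-I_N)\hat u_{i'}\to-\delta_{ii'}\,m(x)/\psi'(x).$$

The vector $p_l$ is in general not close to any function of $S$. However, its unpredictable part is almost orthogonal to every member of a subexponential family of such functions.

**Proposition 3.** *If $\mathcal A$ is a set of $\exp(o(\sqrt N))$ Borel functions of $S$ with values in the unit ball, then, in probability,*
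$$\max_{a\in\mathcal A}\big|a(S)^*\big(p_l-J_{\omega_l}(S)u_l\big)\big|\to0.$$

### 3.3. The validation matrix

The filter $J_{\omega_l}$ depends on $\omega_l$, which cannot be read from the spectrum below the phase transition. We therefore approximate $1/J_\omega$ by a polynomial in $\omega$, and estimate $\sum_l\omega_l^ap_lp_l^*$ for each power $a$. Fix a resolution $d\in\mathbb N$ and put $D=2d+1$ and $\eta=d^{-1/4}$. In this subsection and the next, $(\hat\lambda_i,\hat u_i)$ are the eigenpairs of $\tilde S$, in decreasing order.

*Powers of the spikes.* Let $\theta_{ja}$ be the coefficient of $\zeta^j$ in $A(\zeta)^a+A(\zeta)^{a+1}$, where $A(\zeta)=\sum_{j\ge1}\hat\mu_j\zeta^j$. Note that $\theta_{jj}=\hat\mu_1^j$. Proposition 2(2) gives
$$\int\frac{t\,\rho_\omega(dt)}{t-z}=\frac{(1+\omega)\psi(z)}{1+\omega\psi(z)}.\tag{6}$$
Expanding at infinity, we obtain
$$\gamma_{jl}=1+\frac1{1+\hat\mu_j}\sum_{a=1}^j\theta_{ja}\omega_l^a+o_p(1).\tag{7}$$
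Accordingly, define $\Delta_1,\dots,\Delta_D$ by the triangular system
$$\sum_{a=1}^j\theta_{ja}\Delta_a=\frac{1+\hat\mu_j}4\,(V_j-V_0),\qquad 1\le j\le D.\tag{8}$$

*Isolated eigenvalues.* Let $\mathcal I$ be the set of $i$ such that at most $d$ eigenvalues lie within distance $\eta$ of $\hat\lambda_i$. For $i\in\mathcal I$, with sums over the $j$ such that $|\hat\lambda_j-\hat\lambda_i|>\eta$, put
$$\hat\psi_i=\frac1N\sum_j\frac{\hat\lambda_j}{\hat\lambda_j-\hat\lambda_i},\quad \hat\psi_i'=\frac1N\sum_j\frac{\hat\lambda_j}{(\hat\lambda_j-\hat\lambda_i)^2},\quad \hat\omega_i=-\frac1{\hat\psi_i},\quad \hat F_i=\frac{1-\hat\psi_i}{\hat\lambda_i\hat\psi_i'}.\tag{9}$$
Undefined ratios are set to zero. The last two quantities are essentially the estimators used by Couillet and McKay.

*The inverse filter.* With $\hat\psi(z)=N^{-1}\sum_j\hat\lambda_j/(\hat\lambda_j-z)$, let
$$\hat b(\omega,x)=\frac{1+\omega}{|1+\omega\hat\psi(x+i\eta)|^2+\sqrt\eta}\quad(x>0),\qquad \hat b(\omega,0)=\frac1{1+\omega/c_N}.$$
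Let $B(\cdot,x)$ be the Bernstein polynomial of degree $d$ of $\hat b(\cdot,x)$ on $[0,\bar\omega]$, where $\bar\omega=\hat\lambda_1/\hat\mu_1$. Define matrices $B_0,\dots,B_d$ by
$$B(\omega)=\sum_{i\notin\mathcal I}B(\omega,\hat\lambda_i)\,\hat u_i\hat u_i^*=\sum_{a=0}^d\omega^aB_a.\tag{10}$$

The validation matrix is
$$\hat\Sigma=I_N+\sum_{i\in\mathcal I}\hat F_i\hat u_i\hat u_i^*+\Lambda+\Lambda^*+\sum_{a,b=0}^dB_a\Delta_{a+b+1}B_b,\qquad \Lambda=-\frac12\sum_{i\in\mathcal I}\hat\omega_i\hat u_i\hat u_i^*V_0B(\hat\omega_i).\tag{11}$$

### 3.4. Proposed algorithm

**Algorithm 1** (validation by reflections). *Input:* $S$, integers $k$ and $d$, and a family $\mathcal V$ of algorithms.

1. Compute $\tilde S$ and $V_0,\dots,V_D$ by (3)–(4).
2. Compute $\hat\Sigma$ by (8)–(11).
3. Run each $v\in\mathcal V$ once, on $\tilde S$. Return the output that maximizes $v(\tilde S)^*\hat\Sigma\,v(\tilde S)$.

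**Theorem 1** (Universal G-estimation). *Let Assumption 1 hold, and suppose that $|\mathcal O(\omega)|\le1$ for all $\omega\in\mathcal W$. There is a sequence $\varepsilon_d\to0$, depending only on $(\nu,c,r,\mathcal W)$, with the following property. Fix $d\ge r$. Let $\mathcal V$ be any family of $M$ algorithms, and let $k=o(\sqrt N)$ and $\log(2M)=o(k)$. Then $d_{\rm TV}(\tilde S,S)\to0$ and*
$$\mathbb P\Big(\max_{v\in\mathcal V}\big|v(\tilde S)^*(\hat\Sigma-\Sigma)\,v(\tilde S)\big|>\varepsilon_d\Big)\to0.$$
*In particular, with probability tending to one, the performance of Algorithm 1 is within $2\varepsilon_d$ of $\max_{v\in\mathcal V}F(v(\tilde S))$. If $d\to\infty$ slowly enough, these errors tend to zero.*

*Proof.* The first assertion is contained in Proposition 1. It allows us to transfer any statement that holds in probability for $Z$ to $Z_L$. We do so without further mention.

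*Step 1: isolated eigenvalues.* Consider a regular sequence. The size of $\mathcal I$ is bounded, so along subsequences each $\hat\lambda_i$, $i\in\mathcal I$, converges to some $x_i$. The definition of $\mathcal I$ forces $\operatorname{dist}(x_i,\operatorname{supp}\mu)\ge\eta$. Hence $\hat\psi_i\to\psi(x_i)$ and $\hat F_i\to-m(x_i)/\psi'(x_i)$.

Put $\bar p_l=J_{\omega_l}(\tilde S)u_l$ and $\Pi=\sum_{i\in\mathcal I}\hat u_i\hat u_i^*$. By Proposition 2(4), the $\hat\omega_i$ are bounded and
$$(\hat\omega_i-\omega_l)\,\hat u_i^*u_l\to0,\qquad \hat u_i^*\bar p_l\to0,\qquad \sum_{i\in\mathcal I}\hat F_i\hat u_i\hat u_i^*-\Pi(\Sigma-I_N)\Pi\to0.\tag{12}$$
The last limit uses the hypothesis on $\mathcal O$. If $x_i\ne x_{i'}$, no set $\mathcal O(\omega_l)$ contains both, so $\hat u_i^*(\Sigma-I_N)\hat u_{i'}\to0$.

*Step 2: removing the randomization.* Let $V_j^\circ$ be (5) with $p_l$ replaced by $\bar p_l$ and $\gamma_{jl}$ replaced by the main term of (7). Let $\Sigma^\circ$ be (11) computed from the $V_j^\circ$.

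The quantity $v^*(\hat\Sigma-\Sigma^\circ)v$ is a linear combination of boundedly many forms in the matrices $V_j-V_j^\circ$, evaluated at the vectors $\hat u_i$ ($i\in\mathcal I$) and $B_av$. These are $O(M)$ functions of $\tilde S$. Their norms and the coefficients are $O_p(1)$, uniformly in $v$. Propositions 1 and 3 therefore give
$$\max_{v\in\mathcal V}\big|v(\tilde S)^*(\hat\Sigma-\Sigma^\circ)v(\tilde S)\big|\to0\quad\text{in probability}.$$
For the matrices $V_j^\circ$, the solution of (8) is $\Delta_a=\sum_l\omega_l^a\bar p_l\bar p_l^*$. By (12), the corresponding $\Lambda$ equals $\sum_l\omega_l\Pi u_l\bar p_l^*B(\omega_l)+o(1)$. Thus, in operator norm,
$$\Sigma^\circ=I_N+\sum_l\omega_l\tilde u_l\tilde u_l^*+o(1),\qquad \tilde u_l=\Pi u_l+B(\omega_l)\bar p_l.$$

*Step 3: accuracy of the inverse filter.* In this step constants do not depend on $d$. We have
$$\|\tilde u_l-u_l\|^2=\sum_{i\notin\mathcal I}\big(B(\omega_l,\hat\lambda_i)J_{\omega_l}(\hat\lambda_i)-1\big)^2|\hat u_i^*u_l|^2.$$
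For large $N$ we have $\omega_l\le\bar\omega\le C$, because $u_l^*Su_l/\hat\mu_1\to1+\omega_l$. The function $\hat b(\cdot,x)$ is $C/\eta$-Lipschitz on $[0,\bar\omega]$, so $|B-\hat b|\le C/(\eta\sqrt d)=C\eta$.

At $x=0$ we have $\hat bJ_{\omega_l}\to1$. For $x>0$, let $h=|1+\omega_l\psi(x)|$. By Proposition 2(1), for large $N$,
$$\hat bJ_{\omega_l}=\frac{h^2}{\hat h^2+\sqrt\eta}\qquad\text{with }|\hat h-h|\le C\eta^{1/3}.$$
This ratio is at most $C$, and it is within $C\eta^{1/9}$ of $1$ when $h\ge\eta^{1/9}$.

By interlacing, an interval free of eigenvalues of $W$ contains at most $r\le d$ eigenvalues of $S$. So the $\hat\lambda_i$ with $i\notin\mathcal I$ eventually lie within $2\eta$ of $\operatorname{supp}\mu$. Consequently,
$$\limsup_N\|\tilde u_l-u_l\|^2\le C\eta^{2/9}+C\chi(\omega_l,2\eta^{1/9}),$$
where
$$\chi(\omega,s)=\rho_\omega\{x:\operatorname{dist}(x,\operatorname{supp}\mu)\le s,\ |1+\omega\psi(x)|\le s\}.$$
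The function $\chi(\cdot,s)$ is upper semicontinuous, by weak continuity of $\rho_\omega$. It decreases to zero as $s\downarrow0$, by Proposition 2(3). By Dini's theorem the convergence is uniform on $\mathcal W$. Hence $\limsup_N\|\Sigma^\circ-\Sigma\|\le\varepsilon_d/2$ for a positive sequence $\varepsilon_d\to0$. ∎

### 3.5. Estimators on the original data

The randomization can be removed, at the price of a nonconstructive argument. Call a sequence of sets $\Theta_N$ of pairs $(\Sigma,T)$ *admissible* if every sequence drawn from it satisfies Assumption 1 with the same $(\nu,r,\mathcal W)$. Theorem 1 holds along every such sequence, and so holds uniformly over $\Theta_N$.

**Corollary 1.** *Let $\Theta_N$ be admissible, with $|\mathcal O(\omega)|\le1$ on $\mathcal W$, and let $\log|\mathcal V|=o(\sqrt N)$. There are deterministic functions $\hat F_v$ such that*
$$\sup_{\Theta_N}\mathbb E\max_{v\in\mathcal V}\big|\hat F_v(S)-F(v(S))\big|\to0.$$

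*Proof.* Put a finitely supported prior on $\Theta_N$ and let $\bar\Sigma(S)=\mathbb E[\Sigma\mid S]$. Run Algorithm 1 with $\log(2|\mathcal V|)\ll k\ll\sqrt N$. All $o(1)$ terms below are uniform in the prior.

The conditional mean of $\Sigma$ given $(S,w_1,\dots,w_L)$ is still $\bar\Sigma(S)$. Therefore
$$\mathbb E\|\bar\Sigma(S)-\bar\Sigma(\tilde S)\|_F^2=\mathbb E\|\Sigma-\bar\Sigma(\tilde S)\|_F^2-\mathbb E\|\Sigma-\bar\Sigma(S)\|_F^2=o(1),$$
since the integrands are bounded and $d_{\rm TV}((\Sigma,\tilde S),(\Sigma,S))=o(1)$.

Write $\tilde v=v(\tilde S)$, and let $G_v$ be $\tilde v^*\hat\Sigma\tilde v$ clipped to $[1,1+\max\mathcal W]$. Theorem 1 gives $\mathbb E\max_v|G_v-\tilde v^*\Sigma\tilde v|\le\varepsilon_d+o(1)$. By the conditional Jensen inequality, the same bound holds with $\bar\Sigma(S)$ in place of $\Sigma$. Hence
$$\mathbb E\max_v|\tilde v^*(\Sigma-\bar\Sigma(\tilde S))\tilde v|\le2\varepsilon_d+o(1).$$
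We may now replace $\tilde S$ by $S$. As $d$ is arbitrary, the Bayes risk is $o(1)$ uniformly in the prior.

All laws of $S$ are dominated by one probability measure $P_0$. Estimators with values in $[0,\max\mathcal W]^{\mathcal V}$ form a weakly compact convex subset of $L^2(P_0)$, on which each risk is convex and weakly lower semicontinuous. The minimax theorem (Fan, 1953) then equates the minimax risk with the supremum of the Bayes risks. ∎

### 3.6. Practical considerations

**Remark 1** (Cost and tuning). For fixed $d$, forming $\hat\Sigma$ takes $O(N^3)$ operations and does not involve $\mathcal V$. The candidate algorithms must not see $\hat\Sigma$ or the $w_s$. We do not quantify how fast $d$ may grow, and the constants in Step 2 increase with $d$.

**Remark 2** (A closed form for one spike). Let $r=1$ and $D=2$. Put $A_0=v^*V_0v$, $A_1=v^*\Delta_1v$ and $A_2=v^*\Delta_2v$. By Proposition 1 and (7), up to $o_p(1)$,
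$$A_0=4(v^*p)^2-4(v^*u)(v^*p),\qquad A_1=\omega(v^*p)^2,\qquad A_2=\omega^2(v^*p)^2.$$
Whenever $A_1$ stays away from zero, it follows that
$$F(v)=\frac{(A_1^2-A_0A_2/4)^2}{A_1^3}+o_p(1).$$
This formula has no resolution parameter and needs no condition on $\mathcal O(\omega)$.

### 3.7. Connection to existing methods

Diagonal thresholding and the truncated power method each give $N$ candidates, one per support size. Theorem 1 tunes both asymptotically optimally and chooses between them. The block method of Couillet and McKay gives $2^K$ candidates, so it is covered for $K=o(\sqrt N)$, the scale suggested by their rule of thumb.

The idea of replacing data by a version that is indistinguishable in total variation comes from sample amplification (Axelrod et al., 2020, 2022). That work concerns independent samples, and the square root of the dimension also governs its results. Here the modification preserves the spectrum of $S$ exactly, and no draw from the unknown noise law is needed.

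The weight $1/J_\omega$ is an eigenvector overlap formula of the type found by Ledoit and Péché (2011). Its additive analogue appears in Barbier et al. (2024) and Dudeja et al. (2024). Proposition 2(4) adapts the outlier computation of Benaych-Georges and Nadakuditi (2011).

## 4. Necessity of the conditions

Let $\Phi$ denote the standard normal distribution function.

**Theorem 2.** *Let $r=1$.*

1. *Let $T=I_n$, $0<\omega<\min(1,\sqrt c)$ and $t>0$. There are a prior on $u$ and a family of at most $e^{t\sqrt N}$ algorithms such that every unit-norm estimator $\hat u(Y)$ satisfies*
$$\mathbb E\max_{v\in\mathcal V}|u^*v(S)|^2-\mathbb E|u^*\hat u|^2\ge2\Phi\Big(\frac{t\sqrt c}{3\omega}\Big)-1-o(1).$$

2. *Suppose $|\mathcal O(\omega)|\ge2$. There are two algorithms $v_\pm$ and a prior on $u$ and on the eigenvectors of $T$ such that $|F(v_+)-F(v_-)|$ has a positive limit, while every rule based on $Y$ selects the worse one with probability tending to $1/2$.*

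3. *For $N=n$, there are an admissible class with $\operatorname{supp}\nu$ connected, a Borel function $v$ of $Y$, and two priors on the class with the following property. The two laws of $Y$ are at total variation distance $o(1)$, while $F(v(Y))\to1$ under the first and $F(v(Y))=0$ under the second.*

Corollary 1 and part 2 give an exact criterion. Under Assumption 1, with the eigenvectors of $\Sigma$ and $T$ unrestricted, every algorithm admits a uniformly consistent G-estimator if and only if no allowed spike generates two outliers.

Both cases occur. By Silverstein and Choi (1995), $\mathcal O(\omega)$ is in bijection with the points $y\notin\operatorname{supp}\nu$ such that
$$\int\frac{t\,\nu(dt)}{t-y}=-\frac c\omega,\qquad \int\frac{t^2\,\nu(dt)}{(t-y)^2}<c.$$
For $\nu=(\delta_1+\delta_3)/2$ and $c=\omega=9$, both $y=3\pm\sqrt3$ qualify. Informative eigenvalues in spectral gaps were studied by Nadakuditi (2013).

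*Proof of part 1.* We combine random coding at the dispersion scale (Polyanskiy et al., 2010) with a second moment computation as in Perry et al. (2018). Let $\mathbb E_0$ refer to the model $\Sigma=I_N$. The likelihood ratio of the spike $u$ against this model is
$$\ell_u=(1+\omega)^{-n/2}\exp(n\kappa\,u^*Su/2).$$
When $u$ is the true spike, $(\log\ell_u-n\iota)/\sqrt n$ tends to $\mathcal N(0,\omega^2/2)$, where $\iota=(\omega-\log(1+\omega))/2$.

For independent uniform $u,u'$, the overlap $x=u^*u'$ has density proportional to $(1-x^2)^{(N-3)/2}$, and
$$\mathbb E_0\,\ell_u\ell_{u'}=(1-\omega^2x^2)^{-n/2}\le(1-x^2)^{-n\omega^2/2}.$$
Since $\omega^2<c$, the beta integral gives
$$\mathbb E_{u,u'}\mathbb E_0\,\ell_u\ell_{u'}=O(1),\qquad \mathbb E_{u,u'}\,x^2\,\mathbb E_0\,\ell_u\ell_{u'}=O(1/N).\tag{13}$$

Put $s=t\sqrt c/3$ and $s'=t\sqrt c/4$. Draw $Q=\lceil e^{n\iota+s\sqrt n}\rceil$ independent uniform vectors $g_1,\dots,g_Q$, and choose $u$ uniformly among them. Let the algorithms return the $\lfloor e^{t\sqrt N}\rfloor$ vectors $g_i$ of largest likelihood.

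The true vector satisfies $\log\ell_u\ge n\iota-s\sqrt n$ with probability tending to $\Phi(\sqrt2s/\omega)$. By Markov's inequality and (13), the expected number of other vectors above this level is $O(e^{2s\sqrt n})=o(e^{t\sqrt N})$. On average over the $g_i$, therefore,
$$\mathbb E\max_v|u^*v|^2\ge\Phi(\sqrt2s/\omega)-o(1).$$

Next let $\ell_u'=\ell_u1\{\log\ell_u\le n\iota+s'\sqrt n\}$. For every $\hat u$,
$$\mathbb E|u^*\hat u|^2\le1-\Phi(\sqrt2s'/\omega)+o(1)+\mathbb E_0\Big\|\frac1Q\sum_i\ell'_{g_i}g_ig_i^*\Big\|_F.$$
By (13), the mean square of the last norm, averaged over the $g_i$, is at most $e^{-(s-s')\sqrt n}+O(1/N)$. This bound does not involve $\hat u$. Fix a realization of the $g_i$ for which the difference of the two bounds is at least its average, and use $\sqrt2/4>1/3$.

*Proof of part 2.* Take $u$ uniform, and take the eigenvectors of $T$ independent and Haar distributed. Given $u$, the law of $Y$ is invariant under right rotations. So $Y$ and $u$ are independent given $S$.

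Choose $x_1\ne x_2$ in $\mathcal O(\omega)$. By Proposition 2 and interlacing, a small neighborhood of $x_i$ eventually contains exactly one eigenvalue. Its eigenvector $e_i=e_i(S)$ satisfies $|e_i^*u|^2\to\rho_\omega(\{x_i\})>0$. For $v_\pm=(e_1\pm e_2)/\sqrt2$,
$$F(v_+)-F(v_-)=2\omega(e_1^*u)(e_2^*u).$$
By invariance we may write $(S,u)=(O\operatorname{diag}(\lambda)O^*,Oz)$, with $O$ Haar and independent of $(\lambda,z)$. Changing the sign of the column of $O$ associated with $x_1$ preserves this law and leaves $S$ unchanged, but reverses the sign of the displayed difference. That sign is thus a fair coin given $Y$.

*Proof of part 3.* Let $\omega=2$. Let $\nu$ put mass $1-\epsilon$ at $1$, and mass $\epsilon$ on $[1,4]$ with density proportional to $4-t$. Assumption 1(3) holds, and $\omega\int t(4-t)^{-1}\nu(dt)<1$ for small $\epsilon$. Let $T_0$ satisfy Assumption 1(2). With $g$ a uniform unit vector, compare
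$$(\Sigma,T)=(I+\omega gg^*,\ T_0)\qquad\text{and}\qquad(\Sigma,T)=\big(I,\ T_0^{1/2}(I+\omega gg^*)T_0^{1/2}\big).$$
In the second case, an eigenvalue $\lambda>\|T_0\|$ of $T$ solves $\omega g^*T_0(\lambda-T_0)^{-1}g=1$. Our choice of $\nu$ then gives $\|T\|\to4$ in probability. So this prior is admissible after conditioning on an event of probability $1-o(1)$.

The matrix $YT_0^{-1/2}$ is distributed as $(I+\omega gg^*)^{1/2}X$ in the first case and as its transpose in the second. Both are invariant under left and right rotations and have the same singular values, so their laws agree. Let $v(Y)$ be the leading left singular vector of $YT_0^{-1/2}$. In the first case $F(v)\to(\omega^2-1)/(\omega+1)=1$ (Paul, 2007). In the second, $F\equiv0$. ∎

## 5. Discussion and future perspectives

In the spiked model with correlated samples, one matrix validates any algorithm based on $S$, and G-estimators need not be derived case by case. Two of the limits in Theorem 2 come from the unknown correlation. It can hide the relative sign of two outliers, and it can imitate a population spike.

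The results are asymptotic, and we have not studied finite-sample behavior. Rates in $d$ and better conditioned choices of the $\Gamma_j$ would matter for implementation. Gaussianity enters through the explicit likelihood ratio of a reflection. Extensions to other distributions, and to a growing number of spikes, remain open.

## 6. Technical lemmas and proofs

### 6.1. Proof of Proposition 1

The density of $Z$ is
$$f(Z)\propto\exp\Big(-\frac12\|Z\|_F^2-\frac N2\sum_lu_l^*K_lu_l\Big).\tag{14}$$
Fix $j$. Write $\Gamma=\Gamma_j(S)$, $\alpha_l=N^{-1}\operatorname{tr}\Gamma K_l$ and $P=[u_1,p_1,\dots,u_r,p_r]$. Note that $\operatorname{tr}\Gamma=N$.

**Lemma 1.** *For each fixed $j$, the quantity*
$$e_j(Z)=\Big\|P^*\Gamma P-\bigoplus_l\begin{pmatrix}\gamma_{jl}&1\\1&\alpha_l\end{pmatrix}\Big\|$$
*satisfies $\mathbb E\,e_j(Z)^2\le C/N$.*

*Proof.* Multiply the matrix by $1+\hat\mu_j\ge1$. Each entry becomes a polynomial in $X$ whose gradient has norm at most $CN^{-1/2}(1+\|X\|/\sqrt n)^C$. By the Gaussian Poincaré inequality, its variance is $O(1/N)$. It remains to show that its mean is $O(N^{-1/2})$.

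Entries with $l\ne l'$ have mean zero, because $Z\mapsto(I-2u_lu_l^*)Z$ preserves the law of $Z$ and changes their sign. The $(u_l,u_l)$ entry has mean zero by the definition of $\gamma_{jl}$.

The laws of the entries do not depend on $U$, so we may take $U$ to be a uniformly random frame. By (14), given $Z$ and the other columns, $u_l$ has density proportional to $\exp(-Nu^*K_lu/2)$ on a sphere of dimension $N-r$. Let $\Pi_0=I-UU^*$, and let $A$ be a polynomial in $S$ and $H$. The divergence theorem on this sphere, applied to the tangent field $\Pi_0Au_l$, gives
$$\mathbb E\big[\operatorname{tr}\Pi_0A-(N-r)\,u_l^*Au_l\big]=N\,\mathbb E\big[(Au_l)^*\Pi_0p_l\big].$$
Now $u_{l'}^*p_l$ has mean $\delta_{ll'}$ and variance $O(1/N)$. Hence $\Pi_0p_l=p_l-u_l+O_{L^2}(N^{-1/2})$, and
$$\mathbb E\big[(Au_l)^*p_l-N^{-1}\operatorname{tr}A\big]=O(N^{-1/2}).$$
The choices $A=I+S^j$ and $A=(I+S^j)K_l$ give the remaining entries. ∎

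Let $\mathcal G$ be the set of $Z$ with $\|H\|\le C_0$ and $\max_{j\le D}e_j(Z)\le N^{-1/4}$. For $C_0$ large, $\mathbb P(Z\notin\mathcal G)\le C/\sqrt N$. Put
$$E=\sum_l\big(4\alpha_lu_lu_l^*-2u_lp_l^*-2p_lu_l^*\big),\qquad \Xi_j(Z)=(\Gamma^{-1}+E)^{-1}.$$

**Lemma 2** (One reflection). *For large $N$ and $Z\in\mathcal G$, the eigenvalues of $\Xi_j(Z)$ lie in $[1/C,C]$, and*
$$\big\|\Gamma^{-1}\Xi_j(Z)\Gamma^{-1}-\Gamma^{-1}-\bar V_j(Z)\big\|\le CN^{-1/4}.\tag{15}$$
*Let $Z\sim f$, let $w\sim\mathcal N(0,\Gamma)$ given $Z$, and let $R_w$ be the reflection along $w$. The law of $(R_wZ,w)$ is within $C/\sqrt N$, in total variation norm, of the subprobability measure*
$$1_{\mathcal G}(Z)f(Z)\,dZ\ \mathcal N(0,\Xi_j(Z))(dw).\tag{16}$$

*Proof.* On $\mathcal G$, the matrices $\Gamma$, $\Gamma^{-1}$ and $E$ are bounded. Write
$$E=P\mathsf CP^*,\qquad \mathsf C=\bigoplus_l\begin{pmatrix}4\alpha_l&-2\\-2&0\end{pmatrix},\qquad \mathsf G=P^*\Gamma P.$$
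Up to errors $O(e_j)$,
$$I+\mathsf C\mathsf G=\bigoplus_l\begin{pmatrix}4\alpha_l\gamma_{jl}-1&2\alpha_l\\-2\gamma_{jl}&-1\end{pmatrix},\qquad(\mathsf C^{-1}+\mathsf G)^{-1}=\bigoplus_l\begin{pmatrix}0&2\\2&-4\gamma_{jl}\end{pmatrix}.$$
Each block in the first sum has determinant $1$ and trace $4\alpha_l\gamma_{jl}-2$. This trace is at least $2-O(e_j)$, because $\mathsf G$ is nonnegative definite. The eigenvalues of the blocks therefore have real parts bounded below by a positive constant, and so do those of $I+\mathsf C\mathsf G$. Apart from ones, these are the eigenvalues of $I+\Gamma^{1/2}E\Gamma^{1/2}$. This proves the bounds on $\Xi_j$ and shows that $\det(I+\Gamma E)=1+O(e_j)$. The second identity and Woodbury's formula give (15).

For fixed $w$, the map $Z\mapsto R_wZ$ is an involution preserving Lebesgue measure. It conjugates $\Gamma$ by $R_w$, and $R_ww=-w$. The density of $(R_wZ,w)$ at a point $(Z,w)$ is therefore $f(R_wZ)$ times the $\mathcal N(0,\Gamma)$ density at $w$. By (14), the logarithm of its ratio to (16) is, on $\mathcal G$,
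$$\mathcal L=\sum_l\Big[2(u_l^*w)(p_l^*w)\Big(\frac N{\|w\|^2}-1\Big)-2(u_l^*w)^2\Big(\frac{N\,w^*K_lw}{\|w\|^4}-\alpha_l\Big)\Big]-\frac12\log\det(I+\Gamma E).$$
The matrix $\Xi_j-\Gamma$ has bounded rank and norm. So under $\mathcal N(0,\Xi_j)$, both large parentheses are $O(N^{-1/2})$ in $L^2$, while $u_l^*w$ and $p_l^*w$ have bounded moments. Together with Lemma 1, this shows that the integral of $|\mathcal L|$ against (16) is at most $C/\sqrt N$.

For a probability density $p$ and a subprobability density $q$,
$$\int|p-q|=1-\int q+2\int(q-p)_+\le1-\int q+2\int q\,|\log(p/q)|.$$
This completes the proof. ∎

*Proof of Proposition 1.* Define a backward chain as follows. Draw $Z_s\sim f$. For $s'=s,s-1,\dots,1$, kill the chain if $Z_{s'}\notin\mathcal G$. Otherwise draw $w_{s'}\sim\mathcal N(0,\Xi_j(Z_{s'}))$, with $j=s'\bmod(D+1)$, and set $Z_{s'-1}=R_{w_{s'}}Z_{s'}$. Let $\mathbb Q_s$ be the resulting subprobability law of $(Z_s,w_s,\dots,w_1)$, and let $\mathbb P_s$ be the true law.

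Apply one forward step (3) to $\mathbb Q_{s-1}$. The result and $\mathbb Q_s$ are obtained from the two measures in Lemma 2 by the same sub-Markov kernel, which generates $w_{s-1},\dots,w_1$ from $R_{w_s}Z_s$. Thus
$$\|\mathbb P_s-\mathbb Q_s\|\le\|\mathbb P_{s-1}-\mathbb Q_{s-1}\|+C/\sqrt N,$$
and $\|\mathbb P_L-\mathbb Q_L\|\le Ck/\sqrt N$. In particular, the backward chain survives with probability at least $1-Ck/\sqrt N$. This proves the first assertion, and it suffices to prove the second for the backward chain.

Condition on $Z_L$, which fixes $a=a(Z_L)$ and $b=b(Z_L)$. Write $\Gamma_{(s)}=\Gamma_j(S_s)$. The variables
$$a^*\Gamma_{(s)}^{-1}\big(w_sw_s^*-\Xi_j(Z_s)\big)\Gamma_{(s)}^{-1}b,$$
set to zero once the chain is killed, are martingale differences as $s$ decreases. Their conditional subexponential norms are bounded. By Bernstein's inequality and a union bound, their averages over $s\equiv j$ are all $O_p(\sqrt{\log(2M)/k})$. By (15), we may therefore replace $V_j$ by the average of the $\bar V_j(Z_s)$. The extra error $N^{-1/4}$ is at most $k^{-1/2}$.

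Finally, $p_l(R_wZ)=R_wK_lR_wu_l$, so on $\mathcal G$
$$\|p_l(R_wZ)-p_l(Z)\|\le C\,\frac{|w^*u_l|+|w^*p_l|}{\|w\|}.$$
The right side has conditional mean $O(N^{-1/2})$. Summing over the steps gives $\max_s\|\bar V_j(Z_s)-\bar V_j(Z_L)\|=O_p(k/\sqrt N)$ on the survival event. ∎

### 6.2. Proof of Proposition 2

*Part 1.* Let $\xi_t=tm/(1+ctm)$. Equation (1), its imaginary part and its derivative give
$$\psi=\int\xi_t\,d\nu,\qquad 1-c\int|\xi_t|^2d\nu=\frac{|m|^2\operatorname{Im}z}{\operatorname{Im}m}>0,\qquad \psi'=\frac{\int t^{-1}\xi_t^2\,d\nu}{1-c\int\xi_t^2\,d\nu}.\tag{17}$$
Hence $|\psi|\le c^{-1/2}$. The real part of the last denominator is at least $2c\int(\operatorname{Im}\xi_t)^2d\nu\ge2c(\operatorname{Im}\psi)^2$. Thus $|\psi'|\le C(\operatorname{Im}\psi)^{-2}$. The integral representation of $\psi$ also gives $|\psi'|\le\operatorname{Im}\psi/\operatorname{Im}z$. Together these yield $|\psi'|^3\le C(\operatorname{Im}z)^{-2}$.

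*Part 2.* With $\kappa=\operatorname{diag}(\kappa_l)$,
$$(S-z)^{-1}=\Sigma^{-1/2}(W-z+zU\kappa U^*)^{-1}\Sigma^{-1/2}.$$
Woodbury's formula and (2) give $U^*(S-z)^{-1}U\to\operatorname{diag}\big(m/(1+\omega_l\psi)\big)$. This defines $\rho_\omega$, shows its weak continuity, and proves the convergence for continuous $g$.

On $(0,\infty)$, the measure $\mu$ has density $\operatorname{Im}\psi(x)/(\pi x)$. By (6), wherever $1+\omega\psi\ne0$, the measure $\rho_\omega$ has this density divided by $J_\omega$. On the zero set of $1+\omega\psi$, both $J_\omega$ and the density of $\mu$ vanish. At the origin, $\rho_\omega(\{0\})=\mu(\{0\})/(1+\omega\psi(0))$. This is zero for $c\le1$, and $\psi(0)=1/c$ for $c>1$. Hence $J_\omega\rho_\omega=\mu$. A discontinuity of $g$ at zero is harmless, since either there is no atom there or the nonzero eigenvalues stay away from it.

*Part 3.* At $x\in\mathcal O(\omega)$, the function $m/(1+\omega\psi)$ has a simple pole. This gives an isolated atom of mass $-m(x)/(\omega\psi'(x))>0$.

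Now let $x$ be any real zero of $1+\omega\psi$. Then $x>0$ and $m(x)<0$. Put $y=-1/(cm(x))$, so that $\xi_t=t/(c(t-y))$ at $x$. Fatou's lemma and (17) give $\int t^2(t-y)^{-2}d\nu\le c$. By Assumption 1(3), $y\notin\operatorname{supp}\nu$. We may then pass to the limit in (1) and (17). This shows that $y$ determines $x$ and that
$$\int\frac{t\,\nu(dt)}{t-y}=-\frac c\omega.$$
The left side is strictly increasing on each component of $\mathbb R\setminus\operatorname{supp}\nu$, and is positive to the left of the support. So the zero set is countable, and has at most one point if $\operatorname{supp}\nu$ is connected.

It remains to show that a zero $x$ with $\rho_\omega(\{x\})>0$ lies outside $\operatorname{supp}\mu$. We have
$$\rho_\omega(\{x\})\le\liminf_{\epsilon\downarrow0}\frac{\epsilon\,|m(x+i\epsilon)|}{\omega\operatorname{Im}\psi(x+i\epsilon)},$$
so an atom forces $\int(t-x)^{-2}\mu(dt)<\infty$. The middle identity in (17) then has a positive limit at $x$. This means that the right side of (1), a real analytic function of $m$ near $m(x)$, has a positive derivative there. Its local inverse is real on the real axis and agrees with $m$ near $x$. Hence $x\notin\operatorname{supp}\mu$.

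*Part 4.* The vector $q_i=\Sigma^{1/2}\hat u_i$ satisfies
$$q_i=-\hat\lambda_i(W-\hat\lambda_i)^{-1}U\kappa U^*q_i.\tag{18}$$
Multiplying by $u_l^*$ and using (2) gives $(1+\omega_l\psi(x))\,u_l^*\hat u_i\to0$. Since $\|q_i\|\ge1$, equation (18) also shows that $U^*\hat u_i$ stays away from zero. This proves the first two claims.

Put $\omega=-1/\psi(x)$ and $\pi_{ii'}=\hat u_i^*UU^*\hat u_{i'}$. Computing $q_i^*q_{i'}$ from its definition and from (18), we find
$$\delta_{ii'}+\omega\pi_{ii'}=(1+\omega)\frac{m'(x)}{m(x)^2}\,\pi_{ii'}+o(1).$$
Since $(1+\omega)m'/m^2-\omega=-\omega\psi'/m$ at $x$, we get $\omega\pi_{ii'}\to-\delta_{ii'}m(x)/\psi'(x)$. ∎

### 6.3. Proof of Proposition 3

Let $H_0=XX^*/n$, and let $(\lambda_i,o_i)$ be orthonormal eigenpairs of $W$.

**Lemma 3.** *For every $\epsilon>0$ there is a polynomial $\phi$ such that*
$$\limsup_N\ \mathbb E\,\frac1N\sum_i\big(o_i^*H_0o_i-\phi(\lambda_i)\big)^2\le\epsilon.$$

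*Proof.* We may take $T=\operatorname{diag}(t_a)$. Let $x_a$ be the columns of $X$, and write $\tau=N^{-1}\mathbb E\operatorname{tr}$. Fix $z=x+iy$ with $y>0$, and $z'\in\{z,\bar z\}$. Let $G$ and $G'$ be the resolvents of $W$ at $z$ and $z'$. Put
$$A(z,z')=\int\frac{\nu(dt)}{(1+ctm(z))(1+ctm(z'))},\qquad g(z,z')=\int\frac{\mu(dt)}{(t-z)(t-z')}.$$
Since $(1+ctm)^{-1}=1-c\xi_t$, equation (17) gives $|A|\le(1+\sqrt c)^2$.

Subscripts on $G$ indicate removed columns. By the Sherman–Morrison formula,
$$Gx_a=\frac{G_ax_a}{1+t_ax_a^*G_ax_a/n}.$$
The scalar factor is bounded by $|z|/y$. It differs from $(1+ct_am(z))^{-1}$ by $o(1)$ in every $L^q$, uniformly in $a$. This gives $\tau(H_0GG')\to Ag$.

Next,
$$\tau(H_0GH_0G')=\frac1{Nn^2}\sum_{a,b}\mathbb E\,(x_a^*Gx_b)(x_b^*G'x_a).$$
The terms $a=b$ contribute $c\,m(z)m(z')A$ in the limit. For $a\ne b$, remove both columns. The variables $n^{-1/2}x_a^*G_{ab}x_b$ have bounded moments, and
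$$\mathbb E(x_a^*G_{ab}x_b)(x_b^*G_{ab}'x_a)=\mathbb E\operatorname{tr}G_{ab}G'_{ab}.$$
These terms therefore contribute $A^2g$. Choosing the real number $\varphi=A(z,\bar z)$, we obtain
$$\tau\big((H_0-\varphi)G(H_0-\varphi)G'\big)\to(A-\varphi)^2g+c\,m(z)m(z')A.$$

Let $x\ge\delta>0$ and $y\le1$. For $z'=\bar z$, the first term vanishes. For $z'=z$, we have $|g|=|m'(z)|\le C_\delta y^{-2/3}$ by Proposition 2(1). Also $|m(z)|\le C_\delta$. Hence
$$\limsup_N\ \tau\big((H_0-\varphi)\operatorname{Im}G\,(H_0-\varphi)\operatorname{Im}G\big)\le C_\delta y^{-2/3}.$$
In the eigenbasis of $W$, this trace is a double sum of nonnegative terms. Keeping the diagonal terms with $|\lambda_i-x|\le y$ gives
$$\limsup_N\ \mathbb E\,\frac1N\sum_{|\lambda_i-x|\le y}(o_i^*H_0o_i-\varphi)^2\le C_\delta y^{4/3}.$$

Cover $[\delta,C]$ by $O(1/y)$ such intervals, where $C$ exceeds $\sup\operatorname{supp}\mu$. For $\lambda_i<\delta$, we have $0\le o_i^*H_0o_i\le\delta/\lambda_{\min}(T)$. We obtain a step function, zero on $[0,\delta)$, with error at most $C\delta^2+C_\delta y^{1/3}$. Choose $\delta$ and then $y$ small. Since $\mu$ has no atom in $(0,\infty)$, the step function can be replaced by a polynomial close to it in $L^2(\mu)$. ∎

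*Proof of Proposition 3.* Take $\phi$ from Lemma 3. Let $\mathsf B$ be the matrix of $H_0-\phi(W)$ in the basis $(o_i)$, with diagonal part $\mathsf B_1$ and off-diagonal part $\mathsf B_2$. By rotational invariance, $(W,H_0-\phi(W))$ has the law of
$$\big(O\operatorname{diag}(\lambda)O^*,\ O\sigma\mathsf B\sigma O^*\big).$$
Here $O$ is Haar, $\sigma$ is a diagonal matrix of fair signs, and $O$, $\sigma$ and $(\lambda,\mathsf B)$ are independent. The first component does not involve $\sigma$.

The vector $z=O^*u_l$ is uniform on the sphere. So $\mathcal R=\|\mathsf B_1z\|$ satisfies $\limsup\mathbb E\mathcal R^2\le\epsilon$.

Choose $\ell_N\to\infty$ with $\ell_N\log(2|\mathcal A|)=o(\sqrt N)$. Let $z'$ retain the coordinates of $z$ of modulus at most $\ell_N/\sqrt N$. Then $\mathbb E\|z-z'\|^2\le3/\ell_N^2$. For $b$ in the unit ball, $b^*\sigma\mathsf B_2\sigma z'$ is a centered quadratic form in the signs. Its coefficient matrix has Frobenius norm at most $\ell_N\|\mathsf B_2\|/\sqrt N$, and $\|\mathsf B_2\|\le2\|H_0\|$.

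The Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies that such a form exceeds $t\ge1$ times the Frobenius norm with probability at most $2e^{-t/C}$. We apply it conditionally on $(O,\lambda,\mathsf B)$, with a union bound over the vectors $O^*\Sigma^{1/2}a(S)$, which do not depend on $\sigma$. Since $H=\Sigma^{1/2}H_0\Sigma^{1/2}$, this gives
$$\max_{a\in\mathcal A}\big|a^*\big(H-\Sigma^{1/2}\phi(W)\Sigma^{1/2}\big)u_l\big|\le C\mathcal R+o_p(1).$$

Now $\Sigma^{1/2}\phi(W)\Sigma^{1/2}=\phi(S\Sigma^{-1})\Sigma$. For each polynomial $g$, Proposition 2(2) gives
$$\Sigma^{-1}g(S)u_l=\Big(g(S)-\kappa_l\int g\,d\rho_{\omega_l}\Big)u_l+o_p(1).$$
By induction on the degree, there is a deterministic polynomial $q$, independent of $\mathcal A$, such that
$$\max_{a\in\mathcal A}\big|a^*(p_l-q(S)u_l)\big|\le C\mathcal R+o_p(1).\tag{19}$$

It remains to identify $q$. By Lemma 1 and Proposition 2(2), for every polynomial $g$,
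$$u_l^*g(S)p_l\to\int g\,d\mu=\int gJ_{\omega_l}\,d\rho_{\omega_l}.$$
Apply (19) to the single vector $g(S)u_l/\|g(S)u_l\|$, which is a function of $S$ because $u_l$ is deterministic. We obtain
$$\Big|\int g\,(J_{\omega_l}-q)\,d\rho_{\omega_l}\Big|\le C\sqrt\epsilon\,\|g\|_{L^2(\rho_{\omega_l})}.$$
Polynomials are dense in $L^2(\rho_{\omega_l})$, so $\|J_{\omega_l}-q\|_{L^2(\rho_{\omega_l})}\le C\sqrt\epsilon$. Therefore $\|(J_{\omega_l}-q)(S)u_l\|\le C\sqrt\epsilon+o_p(1)$. Combine this with (19) and let $\epsilon\to0$. ∎

## References

Axelrod, B., Garg, S., Sharan, V., Valiant, G., 2020. Sample amplification: increasing dataset size even when learning is impossible. Proceedings of ICML.

Axelrod, B., Garg, S., Han, Y., Sharan, V., Valiant, G., 2022. On the statistical complexity of sample amplification. arXiv:2201.04315.

Bai, Z. D., Silverstein, J. W., 1998. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. Annals of Probability 26, 316–345.

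Bai, Z. D., Yin, Y. Q., 1993. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Annals of Probability 21, 1275–1294.

Barbier, J., Camilli, F., Mondelli, M., Xu, Y., 2024. Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993.

Benaych-Georges, F., Nadakuditi, R. R., 2011. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Advances in Mathematics 227, 494–521.

Burda, Z., Jarosz, A., 2021. Cleaning large-dimensional covariance matrices for correlated samples. arXiv:2107.01352.

Couillet, R., McKay, M. Optimal block-sparse PCA for high dimensional correlated samples. Preprint.

Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J., Witten, D., 2024. Decomposing Gaussians with unknown covariance. arXiv:2409.11497.

Dudeja, R., Liu, S., Ma, J., 2024. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.

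Fan, K., 1953. Minimax theorems. Proceedings of the National Academy of Sciences 39, 42–47.

Johnstone, I. M., Lu, A. Y., 2009. On consistency and sparsity for principal components analysis in high dimensions. Journal of the American Statistical Association 104, 682–693.

Ledoit, O., Péché, S., 2011. Eigenvectors of some large sample covariance matrix ensembles. Probability Theory and Related Fields 151, 233–264.

Leiner, J., Duan, B., Wasserman, L., Ramdas, A., 2023. Data fission: splitting a single data point. Journal of the American Statistical Association.

Nadakuditi, R. R., 2013. When are the most informative components for inference also the principal components? arXiv:1302.1232.

Nadakuditi, R. R., 2014. OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. IEEE Transactions on Information Theory 60, 3002–3018.

Oliveira, N. L., Lei, J., Tibshirani, R. J., 2021. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

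Owen, A. B., Perry, P. O., 2009. Bi-cross-validation of the SVD and the nonnegative matrix factorization. Annals of Applied Statistics 3, 564–594.

Paul, D., 2007. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statistica Sinica 17, 1617–1642.

Perry, A., Wein, A. S., Bandeira, A. S., Moitra, A., 2018. Optimality and sub-optimality of PCA I: spiked random matrix models. Annals of Statistics 46, 2416–2451.

Polyanskiy, Y., Poor, H. V., Verdú, S., 2010. Channel coding rate in the finite blocklength regime. IEEE Transactions on Information Theory 56, 2307–2359.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability 18, no. 82.

Silverstein, J. W., Bai, Z. D., 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. Journal of Multivariate Analysis 54, 175–192.

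Silverstein, J. W., Choi, S.-I., 1995. Analysis of the limiting spectral distribution of large dimensional random matrices. Journal of Multivariate Analysis 54, 295–309.

Stein, C. M., 1981. Estimation of the mean of a multivariate normal distribution. Annals of Statistics 9, 1135–1151.

Yuan, X.-T., Zhang, T., 2013. Truncated power method for sparse eigenvalue problems. Journal of Machine Learning Research 14, 899–925.
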